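\documentclass[a4paper,11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\co}{\operatorname{co}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\eop}{\hfill$\square$}

\title{\bf Convex Lyapunov Functions or Stable Patterns: A Generic Dichotomy for Directed Networks of Identical Dissipative Nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study networks of identical nonlinear nodes with a linear diffusive coupling that acts equally on all state components. If the node has a strict Lyapunov function that is convex, every such network synchronizes. We prove a converse for an open and dense set of dissipative $C^r$ self-dynamics: if there is no such function on the absorbing ball, then some fixed, strongly connected, weighted digraph carries an exponentially stable equilibrium that is not synchronous. For these nodes, global synchronization under arbitrary switching, almost global synchronization on all fixed strongly connected digraphs, and the existence of a convex Lyapunov function are equivalent. We also give explicit sufficient conditions for a stable non-synchronous equilibrium, and verify them for the van der Pol oscillator and the classical Lorenz system. The digraph depends on the node, and we do not bound its size.
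\end{abstract}

\section{Introduction}

A basic question about coupled dynamical systems is which properties of the individual nodes make the whole network synchronize. The master stability function answers it locally, near a synchronous solution \cite{pecora}. Global answers usually ask the coupling to overcome the expansion of the self-dynamics \cite{wuchua,arcak}, or ask the self-dynamics to contract in some norm \cite{aminzare}.

Shi, Proutiere and Johansson \cite{spj} asked when the self-dynamics works together with the coupling, so that no lower bound on the gain is needed. They showed that gradient flows of convex functions with a common minimizer synchronize for every positive gain, over uniformly jointly strongly connected digraphs. Yang et al.\ \cite{yang} treated identical nodes that have a convex Lyapunov function. Both arguments rest on the fact that diffusion cannot increase the largest value of a convex function over the nodes. They leave open whether convexity is needed. The restriction is a real one. Stable switched linear systems always have convex Lyapunov functions (see \cite{ahmadi}), but globally stable nonlinear systems need not \cite{jongeneel}.

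On the other side there are examples in which synchronization fails. Equal diffusion can cause blowup \cite{weinberger} and can support patterns of finite amplitude \cite{vastano}. Coupled oscillators may come to rest at different states, which is called oscillation death \cite{bareli,koseska}. The theory of Turing patterns on digraphs \cite{asllani} starts from a linear instability of a homogeneous equilibrium. It does not settle our question, because a coupling that acts equally on all components never destabilizes an exponentially stable synchronous equilibrium.

In this paper we show that, for generic dissipative identical nodes, exactly one of the following holds.
\begin{itemize}
\item The node has a convex Lyapunov function. Then every network synchronizes from every initial state.
\item Some fixed strongly connected digraph has an exponentially stable non-synchronous equilibrium. Then synchronization fails on an open set of initial states, and the failure survives small changes of the weights and of the node.
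\end{itemize}
So convexity is generically the only reason for synchronization that is independent of the network. We know of no earlier result that derives a stable pattern from the absence of a Lyapunov certificate. One consequence is that a generic dissipative system with a periodic or chaotic orbit exhibits oscillation death on a suitable digraph.

The main difficulty is stability. All weights are nonnegative and the Jacobian of the node may be expanding at every state used, so no negative feedback is directly available. We build it from the node itself. Two arrangements of flowing and averaging reproduce the same configuration, and one amplifies errors slightly more than the other. After many repetitions, a small multiple of the larger error can be used to cancel the smaller one exactly. The arrangement is then turned into a fixed ring of layers.

Several ingredients have classical origins. Sets generated by flowing and mixing are the attainable regions of reactor design \cite{glasser}. Replacing a delay by a chain of lags is the linear chain trick \cite{macdonald}. Our Lyapunov function is an integral in the tradition of \cite{massera}. We also use standard arguments on monotone flows \cite{smith} and on invariant cones of matrix semigroups (cf.\ \cite{protasov}).

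Section~2 collects background, and Section~3 defines the problem. Section~4 constructs stable patterns under explicit conditions. Section~5 proves the dichotomy, and Section~6 concludes. The technical lemmas are proved in the Appendix.

\section{Preliminaries}

This section fixes notation and states the known results that we use.

\subsection{Directed Graphs}

Weights $a_{ij}\ge0$ define a digraph on $\{1,\dots,N\}$, with an arc from $j$ to $i$ when $a_{ij}>0$. It is {\it strongly connected} if every node can be reached from every other one. A possibly rectangular matrix $P$ is {\it stochastic} if it is nonnegative and its rows sum to one. It acts on tuples of vectors by $(Px)_i=\sum_jP_{ij}x_j$. Tuples carry the norm $\max_i|x_i|$, where $|\cdot|$ is Euclidean, so stochastic matrices have norm one. Maps of $\R^m$ act on tuples componentwise.

\subsection{Dini Derivatives and Equilibria}

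The upper Dini derivative $D^+$ of a maximum of finitely many right differentiable functions is the largest right derivative among those attaining the maximum \cite{danskin}.

An equilibrium is {\it Hurwitz} if all eigenvalues of its Jacobian have negative real part. Such an equilibrium persists, and remains Hurwitz, under $C^1$-small changes of the vector field. The next lemma follows from the center-stable manifold theorem \cite[Theorem III.7]{shub}, by which an equilibrium with an unstable eigenvalue attracts only a null set.

\begin{lemma}\label{lem:cs}
If an equilibrium of a $C^1$ vector field attracts every point of a nonempty open set, then its Jacobian has no eigenvalue with positive real part.
\end{lemma}

\subsection{Convex Analysis}

We write $\co S$ for the convex hull of $S$ and $|x|_C$ for the distance from $x$ to a closed convex set $C$. The function $|x|_C^2$ is convex and has a $2$-Lipschitz gradient.

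A finite set {\it positively spans} a vector space if every vector is a nonnegative combination of its elements. Equivalently, $0$ is interior to its convex hull. This property survives small perturbations, positive rescaling of each element, and linear isomorphisms.

A convex cone is {\it proper} if it is closed, has nonempty interior and contains no line. We need the Perron--Frobenius theorem in the following form \cite[Chapter 1]{berman}.

\begin{lemma}\label{lem:pf}
If a linear map of a finite-dimensional space sends a proper cone into itself, then its spectral radius is one of its eigenvalues.
\end{lemma}

\section{Problem Definition}

Let $f:\R^m\to\R^m$ be a $C^1$ vector field whose flow $\phi_t$ exists for all $t\ge0$. A {\it network} consists of a number $N$ of nodes and piecewise continuous weights $a_{ij}(t)\ge0$. Its dynamics is
\begin{equation}\label{net}
\dot x_i=f(x_i)+\sum_{j=1}^Na_{ij}(t)(x_j-x_i),\qquad i=1,\dots,N.
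\end{equation}
The network is {\it fixed} if the weights are constant. This is the model of \cite{spj} with identical nodes and with the gain absorbed into the weights.

\begin{definition}
A network achieves {\it global synchronization} if $|x_i(t)-x_j(t)|\to0$ for all $i,j$ and all initial states. It achieves {\it almost global synchronization} if this holds for Lebesgue almost all initial states.
\end{definition}

\begin{definition}
A {\it pattern} of $f$ is an equilibrium $(p_1,\dots,p_N)$ of a fixed strongly connected network such that the $p_i$ are not all equal. A {\it stable pattern} is a pattern that is Hurwitz.
\end{definition}

\begin{remark}\label{rem:conn}
Connectivity can be ignored when constructing a stable pattern. A non-synchronous Hurwitz equilibrium of any fixed network persists when a small positive number is added to all weights.
\end{remark}

For the global results we fix $R>0$, put $X=\{x:|x|\le R\}$, and assume dissipativity in the following sense.

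\medskip
\noindent{\bf[A1]} $\langle x,f(x)\rangle<0$ whenever $|x|\ge R$.

\begin{definition}
Under A1, a {\it convex Lyapunov function} for $f$ is a convex $C^1$ function $V:\R^m\to[0,\infty)$ that vanishes at exactly one point $z$, with $z\in X$, and satisfies $\langle\nabla V(x),f(x)\rangle<0$ for all $x\in X\setminus\{z\}$.
\end{definition}

\begin{remark}\label{rem:max}
If $W$ is convex and $C^1$, and node $i$ maximizes $W(x_i)$, then $\langle\nabla W(x_i),x_j-x_i\rangle\le0$ for all $j$. As in \cite{spj,yang}, it follows that
\begin{equation}\label{dini}
D^+\max_iW(x_i)\le\max\big\{\langle\nabla W(x_i),f(x_i)\rangle:\ i\text{ attains the maximum}\big\}.
\end{equation}
Take $W=|x|^2$. Under A1, every solution of (\ref{net}) enters $X^N$ in finite time and stays there, and all node states of an equilibrium lie in $\inte X$.
\end{remark}

\section{Fixed Directed Graphs -- Stable Patterns}

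We first give explicit conditions for a stable pattern, and then check them for two standard oscillators. Assumption A1 is not used in this section.

\subsection{Existence of Stable Patterns}

The first condition says that flowing and averaging can enlarge some region.

\medskip
\noindent{\bf[A2]} There are a nonempty bounded open convex set $U$ and $h>0$ with $\overline U\subseteq\co\phi_h(U)$.
\medskip

Let $O$ be the smallest convex set that contains $U$ and is positively invariant under $\phi_t$. Its interior has the same properties, so $O$ is open. The next condition excludes algebraic degeneracy and affine symmetries, and the last one excludes monotone systems.

\medskip
\noindent{\bf[A3]} (i) The identity, the differences $Df(x)-Df(y)$ and the commutators $[Df(x),Df(y)]$, for $x,y\in U$, generate the algebra $\R^{m\times m}$.

(ii) If $g(t,x)=B(t)x+b(t)$, with $B,b$ of class $C^1$ on an open interval, satisfies
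\begin{equation}\label{sym}
\partial_tg(t,x)=Df(x)g(t,x)-B(t)f(x)\qquad\text{for all }x\in U,
\end{equation}
then $g\equiv0$.

\medskip
\noindent{\bf[A4]} No proper cone in $\R^m$ is invariant under all $e^{tDf(x)}$ with $x\in O$ and $t\ge0$.

\begin{theorem}\label{thm:pattern}
Assume A2, A3 and A4. Then $f$ has a stable pattern. Moreover, given $\epsilon>0$ and finitely many points of $O$, the pattern can be chosen to have a node state within $\epsilon$ of each of them.
\end{theorem}

{\it Proof.} The set $\co\phi_h(U)$ is open. By compactness we can choose a tuple $v=(v_1,\dots,v_n)$ of points of $O$, including the given ones, such that
\begin{equation}\label{cover}
\overline U\subseteq\inte\co\{\phi_h(v_i):v_i\in U\}.
\end{equation}
In particular, the $v_i$ are not all equal.

A {\it circuit} is a map from tuples to $\R^m$, together with a {\it duration}, built in finitely many steps from these rules:
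\begin{itemize}
\item each projection $x\mapsto x_j$ is a circuit of duration $0$;
\item a convex combination of circuits of duration $t$ is a circuit of duration $t$;
\item if $\Psi$ has duration $t$ and $s\ge0$, then $\phi_s\circ\Psi$ is a circuit of duration $t+s$.
\end{itemize}
Circuits are $C^1$. Substituting circuits of a common duration $t$ into a circuit of duration $s$ gives a circuit of duration $t+s$. A {\it loop} is a map $\Phi=(\Psi_1,\dots,\Psi_n):\R^{mn}\to\R^{mn}$ whose components are circuits of a common duration, and which satisfies $\Phi(v)=v$.

Let $\mathcal R_t$ be the set of values $\Psi(v)$ of circuits of duration $t$. We use four lemmas, proved in Appendices A--D.

\begin{lemma}\label{lem:supply}
Every compact subset of $O$ lies in $\mathcal R_t$ for all large $t$. In particular, there are loops of every sufficiently large duration.
\end{lemma}

\begin{lemma}\label{lem:gain}
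There is $\tau>0$ with the following property. Fix any $q\in\R^m$ and any $i$. Consider the circuits $\Xi(x,y)$ of duration $\tau$, with $x\in\R^{mn}$ and $y\in\R^m$, such that $\Xi(v,q)=v_i$. Their derivatives $\partial_y\Xi(v,q)$ fill a neighborhood of $0$ in $\R^{m\times m}$.
\end{lemma}

\begin{lemma}\label{lem:kernel}
For all large $t$, the matrices $D\Psi(v)-D\Psi'(v)$, where $\Psi,\Psi'$ are circuits of duration $t$ with $\Psi(v)=\Psi'(v)$, have common kernel $\{0\}$.
\end{lemma}

\begin{lemma}\label{lem:ring}
Suppose a loop $\Phi$ of positive duration has $D\Phi(v)=0$. Then for every $\epsilon>0$ some fixed network has a Hurwitz equilibrium with a node state within $\epsilon$ of each $v_i$.
\end{lemma}

By Lemma~\ref{lem:ring} and Remark~\ref{rem:conn}, it suffices to construct a loop of positive duration with zero Jacobian.

\medskip
\noindent{\it Step 1. Two loops with proportional Jacobians.} Fix $t$ so large that Lemma~\ref{lem:kernel} applies and there is a loop $\Phi_0$ of duration $t$. The set
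$$
\mathcal J_i=\{D\Psi(v):\ \Psi\text{ has duration }t+\tau,\ \Psi(v)=v_i\}\subseteq\R^{m\times mn}
$$
is convex. Take $\Psi,\Psi'$ as in Lemma~\ref{lem:kernel}, with common value $q$, and take $\Xi$ as in Lemma~\ref{lem:gain}. The Jacobians at $v$ of $\Xi(\Phi_0(x),\Psi(x))$ and $\Xi(\Phi_0(x),\Psi'(x))$ both lie in $\mathcal J_i$. They differ by
\begin{equation}\label{diff}
\partial_y\Xi(v,q)\,\big(D\Psi(v)-D\Psi'(v)\big).
\end{equation}
The first factor can be any small matrix. The rows of the second factor span $\R^{mn}$ as $\Psi,\Psi'$ vary. Hence the matrices (\ref{diff}) span $\R^{m\times mn}$, and $\mathcal J_i$ has nonempty interior.

The components of a loop can be chosen independently. So the Jacobians of loops of duration $t+\tau$ form a set with an interior point $A$. For some $\lambda>1$ we therefore have loops $\Phi_1,\Phi_2$ of equal duration with
$$
D\Phi_1(v)=A,\qquad D\Phi_2(v)=\lambda A.
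$$

\noindent{\it Step 2. Cancellation.} Fix $i$. For $x,y\in\R^{mn}$ consider the circuits
$$
\Theta(x,y)=\frac1n\sum_{j=1}^n\Xi_j(x,y_j),
$$
where $\Xi_j$ is as in Lemma~\ref{lem:gain} with $q=v_j$. They satisfy $\Theta(v,v)=v_i$, and their derivatives in $y$ fill a neighborhood of $0$ in $\R^{m\times mn}$. Choose finitely many of them, $\Theta_\alpha$, so that the matrices $M_\alpha=\partial_y\Theta_\alpha(v,v)$ positively span that space. Put $G_\alpha=\partial_x\Theta_\alpha(v,v)$.

Now substitute the $k$-th iterates of the two loops. The circuit $\Theta_\alpha(\Phi_1^k(x),\Phi_2^k(x))$ has value $v_i$ at $v$, and its Jacobian there is
$$
\lambda^k\big(M_\alpha+\lambda^{-k}G_\alpha\big)A^k.
$$
For large $k$ the convex hull of the matrices $M_\alpha+\lambda^{-k}G_\alpha$ still contains $0$. The corresponding convex combination of circuits has value $v_i$ and Jacobian zero. Using one large $k$ for all $i$ gives the required loop. \eop

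\subsection{Assumption Feasibility}

We verify A2--A4 for two systems. Both satisfy $\langle x,f(x)\rangle\le C|x|^2$, so their flows exist for all $t\ge0$. We write $E_{jk}$ for the matrix units.

\begin{proposition}
For every $\mu>0$, the van der Pol field $f(x)=\big(x_2+\mu(x_1-x_1^3/3),\,-x_1\big)$ has a stable pattern.
\end{proposition}

{\it Proof.} Let $U=\{|x|<3/2\}$. On $\overline U$ we have $\langle x,f(x)\rangle=\mu x_1^2(1-x_1^2/3)\ge0$. Equality holds only on the line $x_1=0$, which nonzero orbits cross transversally. So the backward flow sends $\overline U$ into $U$, and A2 holds.

We have $Df(x)=J+\mu(1-x_1^2)E_{11}$ with $J=E_{12}-E_{21}$. Since $Df(1,0)=J$ and $e^{\pi J}=-I$, A4 holds. The matrices $E_{11}$ and $[E_{11},J]=E_{12}+E_{21}$ generate $\R^{2\times2}$, which gives A3(i).

The nonlinear terms in the first component of (\ref{sym}) give $x_1^2g_1=B_{11}x_1^3/3$. This forces $g_1\equiv0$. That component then reads $0=g_2$. So A3(ii) holds, and Theorem~\ref{thm:pattern} applies. \eop

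\begin{proposition}
The Lorenz field $f(x,y,z)=\big(10(y-x),\,28x-y-xz,\,xy-\beta z\big)$ with $\beta=8/3$ has a stable pattern.
\end{proposition}

{\it Proof.} Consider the equilibrium $e=(c,c,27)$, where $c=\sqrt{72}$. The characteristic polynomial of $Df(e)$ is $s^3+\frac{41}3s^2+\frac{304}3s+1440$. Its roots $-\kappa,\lambda,\bar\lambda$ satisfy
\begin{equation}\label{roots}
13.85<\kappa<13.86,\qquad0.09<\re\lambda<0.10,\qquad10.19<\operatorname{Im}\lambda<10.20.
\end{equation}
The first bound comes from a sign change, and the others from the sum and product of the roots.

We claim that $e$ is interior to the convex hull of its unstable manifold $W^u$. A supporting plane at $e$ would have to be the tangent plane of $W^u$, so it suffices to show that $W^u$ has points on both sides of that plane. A right eigenvector for $\lambda$ and a left eigenvector for $-\kappa$ have the form
$$
w=\Big(1,\ 1+\frac\lambda{10},\ \frac{c(2+\lambda/10)}{\lambda+\beta}\Big),\qquad\ell=\Big(\ell_1,\ \frac{\kappa-\beta}c,\ 1\Big).
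$$
Let $\xi$ be the deviation from $e$. The normal coordinate $\sigma=\langle\ell,\xi\rangle$ obeys $\dot\sigma=-\kappa\sigma+\xi_1(\xi_2-\ell_2\xi_3)$. On the tangent plane, where $\xi=\re(\zeta w)$ with $\zeta\in\mathbb C$, the quadratic term is $\re\zeta\,\re(\gamma\zeta)$ with $\gamma=w_2-\ell_2w_3$. Invariance of $W^u$ then shows that on $W^u$
$$
2\sigma=\frac{\re\gamma}{\kappa+2\re\lambda}|\zeta|^2+\re\frac{\gamma\zeta^2}{\kappa+2\lambda}+O(|\zeta|^3).
$$
From (\ref{roots}) we get $|\re\gamma|<0.7$, $|\gamma|>2.7$, $\kappa+2\re\lambda>14$ and $|\kappa+2\lambda|<25$. The second term thus has the larger amplitude, and $\sigma$ takes both signs. This proves the claim.

Choose finitely many points of $W^u$ whose convex hull contains the closure of an open ball $U$ centered at $e$. They lie in $\phi_h(U)$ for large $h$, so A2 holds. For small $t>0$ the spectral radius of $e^{tDf(e)}$ is not an eigenvalue, so A4 follows from Lemma~\ref{lem:pf}.

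The differences of Jacobians span $E_{21}$, $E_{31}$ and $S=E_{32}-E_{23}$. The algebra in A3(i) also contains $I+S^2=E_{11}$, $E_{11}[Df(e),S]=-10E_{13}$ and $E_{13}S=E_{12}$. It is therefore all of $\R^{3\times3}$.

Finally let $g$ solve (\ref{sym}). The quadratic terms of the first component give $B_{12}=B_{13}=0$. Its terms in $y$ and $z$ then give $B_{22}=B_{11}$ and $B_{23}=0$. The quadratic terms of the second component show that the third row of $B$ vanishes. Those of the third component give $2B_{11}xy+B_{21}x^2=0$. Thus $B=0$. Now $Df\,b$ is constant on $U$, so $E_{21}b=Sb=0$ and $b=0$. \eop

\begin{remark}\label{rem:sl}
Assumption A3(ii) cannot be dropped. The Stuart--Landau field $f(x)=(1-|x|^2)x+Jx$ satisfies A2, A3(i) and A4 with $U=\{|x|<1/2\}$. It commutes with rotations, so the Jacobian at every pattern has a zero eigenvalue.
\end{remark}

\section{Time-varying Directed Graphs -- Generic Necessity of Convexity}

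Fix an integer $r\ge1$. Let $\mathcal D$ be the set of $C^r$ vector fields on $\R^m$ that satisfy A1, with the topology of $C^r$ convergence on $X$.

\begin{theorem}\label{thm:alt}
Let $f\in\mathcal D$.

(i) If $f$ has a convex Lyapunov function, then every network achieves global synchronization.

(ii) If $f$ has none, then every neighborhood of $f$ in $\mathcal D$ contains a nonempty open set of fields that have a stable pattern.
\end{theorem}

Part (i) follows the known argument of \cite{spj,yang}. Part (ii) leads to our main result.

\begin{theorem}\label{thm:main}
There is an open and dense set $\mathcal G\subseteq\mathcal D$ such that, for $f\in\mathcal G$, the following are equivalent.
\begin{itemize}
\item[(a)] $f$ has a convex Lyapunov function.
\item[(b)] Every network, fixed or time-varying, achieves global synchronization.
\item[(c)] Every fixed strongly connected network achieves almost global synchronization.
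\item[(d)] $f$ has no pattern.
\item[(e)] $f$ has no stable pattern.
\end{itemize}
\end{theorem}

Global synchronization of all the uniformly jointly strongly connected networks considered in \cite{spj} lies between (b) and (c), so it is equivalent to these as well. Remark~\ref{rem:sl} shows that (e) does not imply (a) without a genericity condition.

\begin{remark}
A field with a periodic or chaotic orbit has no Lyapunov function. So every such field in $\mathcal G$ has a stable pattern. Stable patterns also occur for globally stable nodes. In the plane, let
$$
f(x,y)=\big((2-q)x,\ (1-q)y\big),\qquad q=(x^2-2)^2+(y-2)^2.
$$
Then A1 holds for large $R$. The origin is the only equilibrium and is Hurwitz. The axes are invariant, so there is no periodic orbit, and the origin attracts everything by the Poincar\'e--Bendixson theorem. Global stability of a Hurwitz equilibrium persists for nearby fields in $\mathcal D$. However, two nodes at $(\pm1,2)$ with $a_{12}=a_{21}=1/2$ form a pattern. By Theorem~\ref{thm:alt}, $f$ has no convex Lyapunov function, and an open set of globally stable fields have stable patterns.
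\end{remark}

\subsection{Preliminary Lemmas}

The first lemma identifies the obstruction to a convex Lyapunov function. It is proved in Appendix~E.

\begin{lemma}\label{lem:omega}
For every $f\in\mathcal D$ there is a nonempty, compact, convex, positively invariant set $\Omega=\Omega(f)\subseteq X$ with these properties.

(i) Some convex $C^1$ function $V\ge0$ has zero set $\Omega$ and satisfies $\langle\nabla V,f\rangle\le-V$ on $X$.

(ii) Every convex $C^1$ function $W:\R^m\to\R$ attains its maximum over $\Omega$ at some point $x$ with $\langle\nabla W(x),f(x)\rangle\ge0$.

In particular, $f$ has a convex Lyapunov function if and only if $\Omega$ is a single point.
\end{lemma}

The next two lemmas connect $\Omega$ with Theorem~\ref{thm:pattern} and handle the monotone case. They are proved in Appendices F and G. Each perturbation below is a small multiple of a fixed smooth field with compact support, and so preserves A1.

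\begin{lemma}\label{lem:perturb}
If $f\in\mathcal D$ and $\Omega(f)$ is not a point, then every neighborhood of $f$ contains a field that satisfies A2 and A3.
\end{lemma}

\begin{lemma}\label{lem:mono}
If $f\in\mathcal D$ satisfies A2 but not A4, then every neighborhood of $f$ contains a field with a stable pattern.
\end{lemma}

\subsection{Proofs of Statements}

\subsubsection{Proof of Theorem \ref{thm:alt}}

(i) Take $V$ from Lemma~\ref{lem:omega}. Once a solution has entered $X^N$, inequality (\ref{dini}) gives $D^+\max_iV(x_i)\le-\max_iV(x_i)$. Hence every node converges to $\Omega$, which is a point.

(ii) Here $\Omega(f)$ is not a point. By Lemma~\ref{lem:perturb}, a field arbitrarily close to $f$ satisfies A2 and A3. If it satisfies A4, it has a stable pattern by Theorem~\ref{thm:pattern}. If not, Lemma~\ref{lem:mono} gives a stable pattern after one more small perturbation. The set $\mathcal G_2$ of fields with a stable pattern is open, because Hurwitz equilibria persist and their node states lie in $\inte X$. \eop

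\subsubsection{Proof of Theorem \ref{thm:main}}

Let $\mathcal G_1$ be the set of fields having a convex Lyapunov function whose zero $z$ is a Hurwitz equilibrium. Put $\mathcal G=\mathcal G_1\cup\mathcal G_2$. The implications (a)$\Rightarrow$(b)$\Rightarrow$(c)$\Rightarrow$(e) and (b)$\Rightarrow$(d)$\Rightarrow$(e) hold on all of $\mathcal D$. On $\mathcal G$, (e) implies (a) by definition. It remains to show that $\mathcal G$ is dense and that $\mathcal G_1$ is open.

A field without a convex Lyapunov function lies in the closure of $\mathcal G_2$ by Theorem~\ref{thm:alt}. Suppose $f$ has one, $V$, with zero $z$. Then $z$ is a Lyapunov stable equilibrium, so $Df(z)$ has no eigenvalue with positive real part. Since $\langle\nabla V(x),x-z\rangle\ge0$, a field of $\mathcal D$ equal to $f(x)-\eta(x-z)$ on $X$, with $\eta>0$, belongs to $\mathcal G_1$. This proves density.

Now let $f\in\mathcal G_1$. Choose a positive definite matrix $P$ and $\epsilon>0$ so that $PDf(x)+Df(x)^TP$ is negative definite on the compact convex set $Y=\{x\in X:V(x)\le\epsilon\}$. Every $g$ close to $f$ satisfies the same matrix inequality on $Y$. It also satisfies $\langle\nabla V,g\rangle<0$ on $\{x\in X:V(x)\ge\epsilon\}$. Lemma~\ref{lem:omega}(ii) with $W=V$ gives $\Omega(g)\subseteq Y$.

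Being compact, convex and positively invariant, $\Omega(g)$ contains an equilibrium $z'$ of $g$. The matrix inequality shows that $z'$ is Hurwitz, and that $W(x)=(x-z')^TP(x-z')$ satisfies $\langle\nabla W,g\rangle<0$ on $Y\setminus\{z'\}$. A second use of Lemma~\ref{lem:omega}(ii) gives $\Omega(g)=\{z'\}$. Hence $g\in\mathcal G_1$. \eop

\section{Conclusions}

For generic dissipative identical nodes, a convex Lyapunov function is necessary and sufficient for synchronization on all strongly connected digraphs. When there is none, a stable equilibrium of one fixed network shows the failure. Our networks are directed and weighted, and they may be very large. We have not estimated the smallest network that carries a stable pattern, nor determined which nodes have one on an undirected graph. We also leave open the corresponding dichotomy for nonidentical nodes with a common equilibrium.

\section*{Appendix}
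\appendix

\section{Proof of Lemma \ref{lem:supply}}

Each $\mathcal R_t$ is convex, and $\phi_s(\mathcal R_t)\subseteq\mathcal R_{t+s}$. By (\ref{cover}) there is $\epsilon\in(0,h)$ such that $U\subseteq\co\{\phi_s(v_i):v_i\in U\}$ whenever $|s-h|\le\epsilon$. By induction, $U\subseteq\mathcal R_{ks}$ for these $s$ and all $k\ge1$. Thus $U\subseteq\mathcal R_t$ for all large $t$.

The points that lie in $\mathcal R_t$ for all large $t$ form a convex positively invariant set containing $U$. This set contains $O$. Since $O$ is open, each of its compact subsets lies in the convex hull of finitely many of its points. The lemma follows. \eop

\section{Proof of Lemma \ref{lem:gain}}

Call $e^{t_kDf(p_k)}\cdots e^{t_1Df(p_1)}$, with $p_j\in O$ and $t_j\ge0$, a {\it product} of duration $\sum_jt_j$.

\medskip
\noindent{\it Step 1. Products of duration one span $\R^{m\times m}$.} By analyticity in the times, their span contains all such expressions with real $t_j$ summing to one. Let $\mathcal Z$ be the span of the expressions with real $t_j$ summing to zero. It is an algebra containing $I$. Let $A,B$ be Jacobians of $f$ at points of $U$. Differentiating $e^{tA}e^{-tB}$ and then $e^{tA}(A-B)e^{-tA}$ at $t=0$ shows that $A-B$ and $[A,B]$ lie in $\mathcal Z$. By A3(i), $\mathcal Z=\R^{m\times m}$. The span in question contains $e^A\mathcal Z$, which proves the claim.

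\medskip
\noindent{\it Step 2. Finitely many products positively span $\R^{m\times m}$.} Let $\mathcal S$ be the closed convex cone generated by all products. It is closed under multiplication, contains $I$, and has nonempty interior. Suppose $\mathcal S\ne\R^{m\times m}$. The subspace $\mathcal S\cap(-\mathcal S)$ is then a proper two-sided ideal of $\R^{m\times m}$, so it is zero. Thus $\mathcal S$ is a proper cone.

Pick $B\in\mathcal S$ with $m$ distinct eigenvalues. Lemma~\ref{lem:pf}, applied to $M\mapsto BM$, shows that the spectral radius $\rho$ of $B$ is an eigenvalue of $B$. The powers of $(I+B)/(1+\rho)$ therefore converge to a rank-one projection $uw^T\in\mathcal S$. For $M\in\mathcal S$ we have $(w^TMu)\,uw^T=uw^TMuw^T\in\mathcal S$, so $w^TMu\ge0$. Consider
$$
\mathcal K=\{y\in\R^m:\ w^TMy\ge0\text{ for all }M\in\mathcal S\}.
$$
This closed convex cone is invariant under $\mathcal S$ and contains $\mathcal Su$. Because $\mathcal S$ spans $\R^{m\times m}$, it has nonempty interior and contains no line. This contradicts A4.

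So the convex cone generated by the products is dense, and hence is the whole space. Writing each matrix $\pm E_{jk}$ as a nonnegative combination of products gives a finite positively spanning family $M_1,\dots,M_d$.

\medskip
\noindent{\it Step 3. The durations can be made equal.} Choose a basis of $\R^{m\times m}$ consisting of products of duration one. Choose an invertible combination $S$ of them with strictly positive coefficients. Rescaling all times by a factor near one changes the basis continuously. So for some $\epsilon\in(0,1)$, $S$ is a positive combination of products of duration $t$ whenever $|t-1|\le\epsilon$. Hence $S^k$ is a positive combination of products of duration $t$ whenever $|t-k|\le k\epsilon$.

Take $k\epsilon$ larger than the durations of all the $M_j$. Then each $S^kM_j$ is a positive combination of products of duration exactly $k$. The matrices $S^kM_j$ positively span $\R^{m\times m}$, and so do these finitely many products.

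\medskip
\noindent{\it Step 4. Realization by circuits.} We have $(D\phi_{t/j}(p))^j\to e^{tDf(p)}$ as $j\to\infty$. So there is a finite positively spanning family of matrices of the form
$$
S_\alpha=D\phi_{s_l}(p_l)\cdots D\phi_{s_1}(p_1),\qquad p_j\in O,\quad\textstyle\sum_js_j=k.
$$
Let $Z\subseteq O$ be a compact neighborhood of the $v_i$ and of all points $p_j$ that occur. By Lemma~\ref{lem:supply}, $Z\subseteq\mathcal R_t$ for all $t\ge t_0$, for some $t_0$. Put $\tau=t_0+k$.

Suppose a circuit $\Xi(x,y)$ of duration $t\ge t_0$ has value $q'$ at $(v,q)$, and let $p\in\inte Z$. For small $\theta>0$, the point $(p-\theta q')/(1-\theta)$ lies in $Z$. It therefore equals $\Psi(v)$ for a circuit $\Psi$ of duration $t$. The circuit $\theta\Xi(x,y)+(1-\theta)\Psi(x)$ has value $p$, and its derivative in $y$ is $\theta\,\partial_y\Xi$. Call this operation a move to $p$.

Start with $\phi_{t_0}(y)$. Move to $p_1$, apply $\phi_{s_1}$, move to $p_2$, and continue in this way. After $\phi_{s_l}$, move to $v_i$. The resulting circuit has duration $\tau$ and value $v_i$. Its derivative in $y$ is $c_\alpha S_\alpha D\phi_{t_0}(q)$ with $c_\alpha>0$. These matrices positively span $\R^{m\times m}$, and convex combinations of the circuits give the lemma. \eop

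\section{Proof of Lemma \ref{lem:kernel}}

Let $\mathcal N_t$ be the common kernel for duration $t$. Composing $\Psi$ and $\Psi'$ with $\phi_s$ multiplies the difference of their Jacobians by an invertible matrix. Hence $\mathcal N_{t+s}\subseteq\mathcal N_t$, and these subspaces are eventually constant. Suppose some $\xi\ne0$ lies in all of them.

Then $g_t(\Psi(v))=D\Psi(v)\xi$ defines a map $g_t:\mathcal R_t\to\R^m$, independently of the choice of the circuit $\Psi$ of duration $t$. It preserves convex combinations, and
\begin{equation}\label{transport}
g_{t+s}(\phi_s(p))=D\phi_s(p)g_t(p),\qquad p\in\mathcal R_t,\ s\ge0.
\end{equation}
It is not identically zero, since $g_t(\phi_t(v_i))=D\phi_t(v_i)\xi_i$.

Choose $t_0$ with $U\subseteq\mathcal R_t$ for $t\ge t_0$. For such $t$, the map $g_t$ extends uniquely to a nonzero affine map $B(t)x+b(t)$. Take $m+1$ affinely independent points of $U$. Their images under $\phi_s$ remain affinely independent for small $s$. So (\ref{transport}) with $t=t_0$ shows that $B$ and $b$ are $C^1$ on an interval $(t_0,t_0+\epsilon)$. For $t$ in this interval, differentiating (\ref{transport}) at $s=0$ gives (\ref{sym}). This contradicts A3(ii). \eop

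\section{Proof of Lemma \ref{lem:ring}}

\noindent{\it Step 1. Discretization.} Cut all components of $\Phi$ at every time at which one of them forms a convex combination, and carry the intermediate signals side by side. This gives
$$
\Phi=P_k\circ\phi_{s_k}\circ\cdots\circ P_1\circ\phi_{s_1}\circ P_0,
$$
with stochastic matrices $P_j$ and times $s_j>0$, whose sum we call $T$. By carrying extra signals that are never used, we may assume that $P_0$ contains all rows of the $n\times n$ identity.

Only states near the compact set visited in evaluating $\Phi(v)$ will occur in the final equilibrium. So we may assume that $f$ has compact support, with $|Df|\le L$. For $0<\delta L\le1/4$ the implicit Euler step $E=(\mathrm{id}-\delta f)^{-1}$ is well defined, and $DE(y)=(I-\delta Df(E(y)))^{-1}$.

Replace each $\phi_{s_j}$ by $\lceil s_j/\delta\rceil$ such steps. We obtain
$$
\Phi_\delta=Q_\nu\circ E\circ Q_{\nu-1}\circ\cdots\circ Q_1\circ E\circ Q_0,
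$$
where the $Q_l$ are stochastic, $Q_0=P_0$, and $\nu\delta\to T$ as $\delta\to0$. Euler's method converges for the equation and for its variational equation, so $\Phi_\delta\to\Phi$ in $C^1$ near $v$. Since $\Phi(v)=v$ and $D\Phi(v)=0$, the contraction principle gives fixed points $v^\delta\to v$ of $\Phi_\delta$, and $D\Phi_\delta(v^\delta)\to0$.

\medskip
\noindent{\it Step 2. The network.} Consider $\nu$ layers of nodes, whose tuples of states satisfy
\begin{equation}\label{ring}
\dot x^l=f(x^l)+\delta^{-1}\big(Q_{l-1}x^{l-1}-x^l\big),\quad l=1,\dots,\nu,\qquad x^0:=Q_\nu x^\nu.
\end{equation}
The matrices are stochastic, so this is a fixed network of the form (\ref{net}). It has the equilibrium given by $p^0=v^\delta$ and $p^l=E(Q_{l-1}p^{l-1})$. The first layer contains the states $E(v_i^\delta)$, which tend to $v_i$.

\medskip
\noindent{\it Step 3. Stability.} Suppose the Jacobian at this equilibrium has an eigenvalue $s$ with $\re s\ge0$ and an eigenvector $(\xi^1,\dots,\xi^\nu)$. Put $\xi^0=Q_\nu\xi^\nu$ and $\zeta=1/(1+\delta s)$. Since $\re(1/\zeta)\ge1$, we have
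\begin{equation}\label{disc}
|1-\zeta|^2\le1-|\zeta|^2,\qquad\text{and hence}\qquad|\zeta|\le1,\quad|\zeta|^\nu|1-\zeta|\le\nu^{-1/2}.
\end{equation}
Let $D_l$ be the block diagonal matrix of the Jacobians of $f$ at $p^l$. The eigenvalue equation reads
$$
\xi^l=\zeta(I-\zeta\delta D_l)^{-1}Q_{l-1}\xi^{l-1}.
$$
Thus $\xi^0\ne0$ and $\xi^0=\zeta^\nu H(\zeta)\xi^0$, where
$$
H(\zeta)=Q_\nu(I-\zeta\delta D_\nu)^{-1}Q_{\nu-1}\cdots(I-\zeta\delta D_1)^{-1}Q_0.
$$
The function $H$ is holomorphic for $|\zeta|\le2$. There it is bounded by $(1-2\delta L)^{-\nu}\le e^{4L\nu\delta}\le C$, with $C$ independent of small $\delta$. Cauchy's estimate gives $\|H'\|\le C$ on the unit disc. Also $H(1)=D\Phi_\delta(v^\delta)$. With (\ref{disc}) we conclude that
$$
1\le|\zeta|^\nu\|H(\zeta)\|\le\|D\Phi_\delta(v^\delta)\|+C\nu^{-1/2}.
$$
The right side tends to zero with $\delta$. So the equilibrium is Hurwitz for small $\delta$. \eop

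\section{Proof of Lemma \ref{lem:omega}}

Call a family $(D_t)_{t\ge0}$ of closed convex sets {\it admissible} if $D_0\supseteq X$ and $\phi_s(D_t)\subseteq D_{t+s}$ for all $s,t\ge0$. By A1 the constant family $X$ is admissible. Let $(C_t)$ be the intersection of all admissible families. It is admissible, and $\phi_t(X)\subseteq C_t\subseteq X$.

For $a>0$ the delayed family $C_{\max(t-a,0)}$ is admissible too, because $X$ is positively invariant. Hence $C_t$ decreases with $t$. The set $\Omega=\bigcap_tC_t$ is nonempty, compact, convex and positively invariant.

(i) Let $L$ be a Lipschitz constant of $f$ on $X$, and define
$$
V(x)=\int_0^\infty e^{-(2L+1)s}\,|x|_{C_s}^2\,ds.
$$
This function is convex and $C^1$, and its zero set is $\Omega$. For $x\in X$ we have $\phi_t(x)\in C_s$ when $s\le t$. Gr\"onwall's inequality gives $|\phi_t(x)|_{C_{s+t}}\le e^{Lt}|x|_{C_s}$. Therefore $V(\phi_t(x))\le e^{-t}V(x)$, and we differentiate at $t=0$.

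(ii) First let $W(x)=\langle u,x\rangle$, with maximum $\sigma$ on $\Omega$ and maximum $b$ on $X$. Suppose the statement fails. By compactness there are $\delta>0$ and $t_0$ such that
$$
\langle u,f(x)\rangle\le-\delta\qquad\text{whenever }x\in C_{t_0}\text{ and }\langle u,x\rangle\ge\sigma-\delta.
$$
Then the family
$$
D_t=\big\{x\in C_t:\ \langle u,x\rangle\le\max\big(\sigma-\delta,\ b-\delta(t-t_0)\big)\big\}
$$
agrees with $C_t$ for $t\le t_0$ and is admissible. By minimality, $\langle u,x\rangle\le\sigma-\delta$ on $\Omega$, which is a contradiction.

For general $W$, let $y$ maximize $W$ on $\Omega$ and put $u=\nabla W(y)$. Take the point $x$ just obtained for $u$. Then
$$
W(x)\ge W(y)+\langle u,x-y\rangle\ge W(y)\ge W(x).
$$
Equality holds throughout. So $x$ maximizes $W$ on $\Omega$ and, like $y$, minimizes $W-\langle u,\cdot\rangle$ on $\R^m$. Thus $\nabla W(x)=u$, which proves (ii).

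If $\Omega$ is a point, (i) gives a convex Lyapunov function. Conversely, (ii) applied to a convex Lyapunov function shows that its maximum on $\Omega$ is zero. \eop

\section{Proof of Lemma \ref{lem:perturb}}

\noindent{\it Step 1. Assumption A2.} Let $c$ be a relative interior point of $\Omega$, and write the affine hull of $\Omega$ as $c+H$, with $\dim H\ge1$. Choose $\rho>0$ so that $\Omega$ contains the ball of radius $\rho$ about $c$ in $c+H$. By invariance, $f(\Omega)\subseteq H$. Let $f_1$ be a small perturbation of $f$ that equals $f(x)+\epsilon(x-c)$ on $X$, with $\epsilon>0$.

By Lemma~\ref{lem:omega}(ii), for each unit vector $u\in H$ there is a maximizer $x$ of $\langle u,\cdot\rangle$ on $\Omega$ with $\langle u,f_1(x)\rangle\ge\epsilon\rho$. Put $Q=c+(1-\theta)(\Omega-c)$, and let $\Sigma$ be its relative boundary. By uniform continuity we can fix $\theta>0$ so small that each such $u$ has a maximizer $x_u\in\Sigma$ on $Q$ with
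\begin{equation}\label{push}
\langle u,f_1(x_u)\rangle\ge\epsilon\rho/2.
\end{equation}

If $H\ne\R^m$, add to $f_1$ a small smooth field with values in $H^\perp$. Choose it to be supported near $c$, away from $\Sigma$, and so that its values at finitely many points $q_k\in Q$ positively span $H^\perp$. Let $f_2$ be the result, with $f_2=f_1$ if $H=\R^m$, and let $\psi_t$ be its flow.

The field $f_2$ is tangent to $c+H$ on a relative neighborhood of $\Sigma$. So $\psi_h(\Sigma)\subseteq c+H$ for small $h>0$. Also $\psi_h(x)=x+hf_2(x)+O(h^2)$ uniformly on $Q$. We claim that, for small $h$,
\begin{equation}\label{support}
\max_{x\in Q}\langle w,\psi_h(x)\rangle>\max_{x\in Q}\langle w,x\rangle\qquad\text{for all unit }w\in\R^m.
\end{equation}
If the projection of $w$ on $H$ is a positive multiple of a unit vector $u$, use the point $x_u$. Its displacement lies in $H$, and by (\ref{push}) it has positive inner product with $u$. If $w\in H^\perp$, then $\langle w,\cdot\rangle$ is constant on $Q$, and one of the points $q_k$ gives the inequality. In both cases the required bound on $h$ is independent of $w$.

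By (\ref{support}), $Q\subseteq\inte\co\psi_h(Q)$. So A2 holds for $f_2$, with $U$ a small open convex neighborhood of $Q$. In the form (\ref{cover}), it persists under further small perturbations.

\medskip
\noindent{\it Step 2. Assumption A3.} Fix $m^2+1$ points of $U$. A small perturbation $f_3$ of $f_2$ has affinely independent Jacobians at these points. This gives A3(i) for $f_3$ and for all nearby fields.

For a vector field $F$, let $\mathcal L_F$ send an affine field $g(x)=Bx+b$ to the function $DF\,g-BF$ on $U$, taken modulo affine fields. If $\mathcal L_F$ is injective, then $F$ satisfies A3(ii). Let $F_0$ be smooth, compactly supported and equal to $(x_1^3,\dots,x_m^3)$ on $U$. The $i$-th component of $DF_0\,g-BF_0$ is
$$
3x_i^2(Bx+b)_i-\sum_jB_{ij}x_j^3.
$$
These are all affine only if $B=0$ and $b=0$. So $\mathcal L_{F_0}$ has a linear left inverse $\Pi$. The finite-dimensional map $\Pi\mathcal L_{f_3+\eta F_0}=\Pi\mathcal L_{f_3}+\eta I$ is invertible for all but finitely many $\eta$. Hence $f_3+\eta F_0$ satisfies A2 and A3 for all small $\eta>0$. \eop

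\section{Proof of Lemma \ref{lem:mono}}

Let $\mathcal K$ be a proper cone violating A4. Write $x\preceq y$ when $y-x\in\mathcal K$, and order tuples componentwise. By A1, $\overline O$ is compact. For $x\in\overline O$ the matrix $D\phi_t(x)$ is a limit of products of matrices $e^{sDf(y)}$ with $y\in\overline O$, so it preserves $\mathcal K$. Since $\overline O$ is convex, $\phi_t$ preserves the order on $\overline O$. By the Lie--Trotter formula, the flow of a fixed network is a limit of compositions of maps $\phi_s$ and stochastic matrices. It therefore leaves $\overline O^N$ invariant and preserves the order there.

Take $v_1,\dots,v_n\in U$ satisfying (\ref{cover}), and $e\in\inte\mathcal K$. Starting from $v$, take $\nu$ implicit Euler steps of size $\delta=h/\nu$ for the field $f-\eta e$. Call the resulting tuples $p^1,\dots,p^\nu$. For small $\eta>0$ and large $\nu$, all their components lie in $O$. By (\ref{cover}) there is then a stochastic matrix $P$ with $Pp^\nu=v$.

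Consider the network (\ref{ring}) for $f$, with $Q_\nu=P$ and all other $Q_l$ equal to the identity. Let $x(t)$ be its solution starting at $p=(p^1,\dots,p^\nu)$. Every node has initial velocity $\eta e$. So on some interval $[0,2\epsilon]$ all velocities lie in $\inte\mathcal K$ and all states lie in $O$. By order preservation, $x(t)$ increases for all time. Being bounded, it converges to an equilibrium $p^+\succeq p$.

Every $y$ close to $x(\epsilon)$ has its components in $O$ and satisfies $x(0)\preceq y\preceq x(2\epsilon)$. Its solution stays between $x(t)$ and $x(t+2\epsilon)$, and so converges to $p^+$. By Lemma~\ref{lem:cs}, the Jacobian at $p^+$ has no eigenvalue with positive real part. Repeating the construction with $-\mathcal K$ and $-e$ gives a second network and an equilibrium $p^-$ with the same property.

The disjoint union of the two networks has the equilibrium $(p^+,p^-)$. It is not synchronous. Indeed, if all its node states were equal to $z$, then $Pp^\nu=v$ would give $v_i\preceq z$, and the second network would give $z\preceq v_i$. All $v_i$ would then coincide, contrary to (\ref{cover}).

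Finally, let $F$ be a smooth compactly supported field that equals $x-q$ near each of the finitely many distinct node states $q$. Replacing $f$ by $f-\eta'F$, with $\eta'>0$ small, keeps the equilibrium and subtracts $\eta'I$ from its Jacobian. The equilibrium becomes Hurwitz, and Remark~\ref{rem:conn} gives a stable pattern. \eop

\begin{thebibliography}{99}

\bibitem{ahmadi} A. A. Ahmadi and R. M. Jungers, SOS-convex Lyapunov functions and stability of difference inclusions, arXiv:1803.02070.

\bibitem{aminzare} Z. Aminzare and E. D. Sontag, Logarithmic Lipschitz norms and diffusion-induced instability, {\it Nonlinear Analysis}, 83, 31--49, 2013.

\bibitem{arcak} M. Arcak, On spatially uniform behavior in reaction-diffusion PDE and coupled ODE systems, arXiv:0908.2614.

\bibitem{asllani} M. Asllani, J. D. Challenger, F. S. Pavone, L. Sacconi and D. Fanelli, The theory of pattern formation on directed networks, {\it Nature Communications}, 5, 2014.

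\bibitem{bareli} K. Bar-Eli, On the stability of coupled chemical oscillators, {\it Physica D}, 14, 1985.

\bibitem{berman} A. Berman and R. J. Plemmons, {\it Nonnegative Matrices in the Mathematical Sciences}, SIAM, 1994.

\bibitem{danskin} J. M. Danskin, The theory of max-min, with applications, {\it SIAM J. Appl. Math.}, 14, 1966.

\bibitem{glasser} D. Glasser, D. Hildebrandt and C. Crowe, A geometric approach to steady flow reactors: the attainable region and optimization in concentration space, {\it Ind. Eng. Chem. Res.}, 26, 1987.

\bibitem{jongeneel} W. Jongeneel and R. Schwan, On continuation and convex Lyapunov functions, arXiv:2301.05932.

\bibitem{koseska} A. Koseska, E. Volkov and J. Kurths, Oscillation quenching mechanisms: amplitude vs.\ oscillation death, {\it Physics Reports}, 531, 2013.

\bibitem{macdonald} N. MacDonald, {\it Time Lags in Biological Models}, Springer, 1978.

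\bibitem{massera} J. L. Massera, Contributions to stability theory, {\it Annals of Mathematics}, 64, 1956.

\bibitem{pecora} L. M. Pecora and T. L. Carroll, Master stability functions for synchronized coupled systems, {\it Phys. Rev. Lett.}, 80, 1998.

\bibitem{protasov} V. Yu. Protasov, Perron matrix semigroups, preprint, 2025.

\bibitem{spj} G. Shi, A. Proutiere and K. H. Johansson, Network synchronization with convexity, arXiv:1412.7011.

\bibitem{shub} M. Shub, {\it Global Stability of Dynamical Systems}, Springer, 1987.

\bibitem{smith} H. L. Smith, {\it Monotone Dynamical Systems}, American Mathematical Society, 1995.

\bibitem{vastano} J. A. Vastano, J. E. Pearson, W. Horsthemke and H. L. Swinney, Chemical pattern formation with equal diffusion coefficients, {\it Physics Letters A}, 124, 1987.

\bibitem{weinberger} H. F. Weinberger, An example of blowup produced by equal diffusions, {\it J. Differential Equations}, 154, 1999.

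\bibitem{wuchua} C. W. Wu and L. O. Chua, Synchronization in an array of linearly coupled dynamical systems, {\it IEEE Trans. Circuits Syst. I}, 42, 1995.

\bibitem{yang} T. Yang, Z. Meng, G. Shi, Y. Hong and K. H. Johansson, Network synchronization with nonlinear dynamics and switching interactions, arXiv:1401.6541.

\end{thebibliography}

\end{document}
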